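# Superpolynomial Convergence of Adaptive Control Variates for Rapidly Coupling Lattice Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive control variate estimators can converge exponentially fast when a perfect control exists, while a fixed family of imperfect controls yields the canonical rate. We determine what can be achieved between these extremes for steady-state means of local costs in Markov networks whose components have finitely many states and interact locally on $\mathbb Z^D$. We assume that all copies of the network driven by the same events agree at any given site by time $t$, except with probability $o(t^{-D})$. We construct an unbiased estimator, with no tuning parameters, whose variance after expected effort $O(n)$ is at most $\exp\{-c(\log n/\log\log n)^{1+1/D}\}$, uniformly in the size of the network. Under the randomized exponential time hypothesis, the exponent $1+1/D$ cannot be increased. The assumption holds at every load for single-class Markovian queueing networks with bounded buffers and outside arrival rates bounded away from zero. It also holds for a block dynamics of any permissive spin system with strong spatial mixing, whose partition function can therefore be approximated deterministically in almost linear time. The constants involved are large, and the results are asymptotic.

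## 1 Introduction

Let $X$ be a cost observed in the steady state of a large stochastic network, and consider the problem of estimating $\mu=EX$. Given random variables $Y(\theta)$ with mean zero, one can average copies of $X-Y(\theta)$ and spend part of the computational budget on choosing $\theta$. We ask how fast the error can decrease with the budget $n$ when all of the work spent on the control is counted.

Two regimes are well understood. If some $\theta$ makes $X-Y(\theta)$ constant, adaptive schemes can converge exponentially fast. See Henderson and Simon [2004] and, for importance sampling, Kollman et al. [1999]. Kim and Henderson [2004] point out that such a perfect control is not to be expected for processing networks. They analyze stochastic approximation and sample average approximation over a fixed family of controls, and obtain central limit theorems at the canonical rate $n^{-1/2}$. A finite network can of course be solved exactly, but at a cost exponential in its size. The question is therefore one about rates that hold uniformly in the size.

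We answer it for networks that interact locally on a $D$-dimensional lattice and couple rapidly under common random numbers. Our first result (Theorem 7) is an unbiased estimator with variance at most
$$\exp\{-c(\log n/\log\log n)^{1+1/D}\}. \tag{1}$$
This is smaller than every power of $n$. The control does nearly all of the work, and its mean alone gives a deterministic approximation with a computable error bound. Accuracy $\epsilon$ then costs $\epsilon^{-o(1)}$ operations, in place of the $\epsilon^{-2}$ of ordinary simulation.

Our second result (Theorem 9) is that no algorithm can increase the exponent $1+1/D$ over this class of networks, unless the randomized exponential time hypothesis fails. Under that hypothesis, exponential convergence is impossible.

Faster polynomial rates are known for growing families of controls under smoothness or approximation assumptions [Oates et al., 2017, Portier and Segers, 2019]. For lattice systems, Gamarnik and Katz [2009] and Marcus and Pavlov [2013] use decay of correlations. Solving the system within distance $\log(1/\epsilon)$ of a site in this way has cost polynomial in $1/\epsilon$ when $D=2$, and larger in higher dimensions. Feng et al. [2023] enumerate the random choices made by a backward coupling, again at polynomial cost. Our control is built from the same kind of object, but we compute its mean without enumeration. Huang [2015] obtains subpolynomial cost for the energy density of gapped one-dimensional quantum systems by other means.

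Two ingredients of the proof have clear antecedents. The first is the description of coupling from the past [Propp and Wilson, 1996] by a subcritical space-time cluster, as in van den Berg and Steif [1999], Häggström and Steif [2000] and Lubetzky and Sly [2016]. The threshold $t^{-D}$ goes back to Holley [1985]. The second is the shifting method of Baker [1994], in the form that Zbarsky [2019] uses to count self-avoiding walks in subexponential time. We show that the mean of a truncated perfect sampler in continuous time is a sum to which this method applies, and that the resulting exponent is optimal under the hypothesis above.

Section 2 gives a queueing example, and Section 3 states the model and assumptions. We construct the control in Section 4, compute its mean in Section 5, and analyze the adaptive estimator in Section 6. Section 7 contains the lower bound, Section 8 gives applications, and Section 9 closes with some remarks.

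Distances on lattices are measured in the supremum norm. Unless indicated otherwise, $c$ and $C$ are positive constants that depend only on the quantities $D$, $q$ and $\bar\delta$ in **A1** and **A2** below.

## 2 A Motivating Example

Place a station with an exponential server and a finite buffer at each point of a set $V\subseteq\mathbb Z^D$. Customers arrive from outside at every station. After service, a customer either leaves or attempts to move to a neighboring station. If that station is full, the customer is lost or stays where it is. Rates and routing probabilities may vary between stations. We want the steady-state probability $\mu$ that station 0 is full.

Such a network has no product form in general, and its state space is exponentially large in $|V|$. Nevertheless, the present state of station 0 can usually be deduced from recent events nearby. A long run of arrivals, for instance, fills the buffer whatever happened before.

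Let $X$ indicate that station 0 is full, and let $W$ measure how much of the past must be inspected to deduce $X$. For any $k$,
$$Y(k)=X\,I(W\le k)-E[X\,I(W\le k)]$$
is a control variate, and $\operatorname{var}(X-Y(k))\le P(W>k)$. We will see that this probability is exponentially small in $k$.

The difficulty is the expectation in $Y(k)$. There are exponentially many histories of size $k$, so listing them gives only a polynomial rate. But a history of size $k$ cannot be dense along many disjoint walls of the lattice. By cutting along walls where it is sparse, we will compute the expectation in $\exp\{O(k^{D/(D+1)}\log k)\}$ operations.

## 3 The General Case: Preliminaries

Each site $v\in\mathbb Z^D$ has a finite state set $S_v$ and an independent Poisson clock of rate 1. Let $N(v)$ be the set of sites within distance 1 of $v$. When the clock at $v$ rings, a mark $i$ is drawn with probability $p_v(i)$, and the states on $N(v)$ are replaced by their image under a map $\varphi_{v,i}$. A ring together with its mark is an *event*. Call the resulting process $Z=(Z_t)$.

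Finite networks are obtained by letting all but finitely many $S_v$ be singletons. Bounded rates and interactions of bounded range reduce to this form by uniformization and by grouping sites.

**Assumption A1** Every site has at most $q$ states and at most $q$ marks. The data $(S_v,p_v,\varphi_{v,\cdot})$ of any site can be looked up. The cost function $f:S_0\to[0,1]$ is given.

Start the network from all initial configurations at once, using the same events, and put
$$\delta(t)=\sup_v P\big(Z_t(v)\text{ is not the same for all }Z_0\big).$$

**Assumption A2** $\delta(t)\le\bar\delta(t)$, where $t^D\bar\delta(t)\to0$ as $t\to\infty$.

The procedure below does not need to know $\bar\delta$.

**Remark 1** Suppose that the states are integers and that the maps preserve the coordinatewise order. Then $\delta(t)$ is at most the supremum over $v$ of the difference between the means of $Z_t(v)$ from the largest and smallest configurations. So **A2** asks only that local means converge faster than $t^{-D}$. Our theorems require neither monotonicity nor reversibility.

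Extend the clocks to negative times. Under **A2**, the state of a site at a fixed time is a.s. determined by the events in a finite stretch of the past. This defines a stationary version of $Z$ and shows that the stationary distribution $\pi$ is unique. From now on $X=f(Z_0(0))$ for this version, and $\mu=EX$.

We count arithmetic operations, comparisons, evaluations of $\exp$, lookups and random variates at unit cost. Remark 2 discusses bit complexity.

A *chain* in a time interval is a sequence of sites $w_0,\dots,w_m$, with $m\ge0$, together with events at sites $v_1,\dots,v_m$ at increasing times in the interval, such that $w_{i-1},w_i\in N(v_i)$. The final state of $w$ is determined by the events on chains that end at $w$ and by the initial states of the sites where these chains start. Put $R=8\cdot5^D$.

**Lemma 1** *In an interval of length $t$, the probability that some chain ends at a given site and starts at distance at least $Rt$ from it is at most $(e/4)^{Rt/2}$.*

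**Proof.** Such a chain has at least $m=\lceil Rt/2\rceil$ events, and consecutive events are within distance 2. The expected number of candidates for its last $m$ events is at most $(5^Dt)^m/m!\le(e/4)^m$. ■

## 4 The Control Variate

Fix an integer $\ell\ge1$. Partition $\mathbb Z^D$ into cubes of side $R\ell$, called *blocks*. Index them by $b\in\mathbb Z^D$, with site 0 in block 0. Let $b^+$ be the union of block $b$ and the blocks adjacent to it. The outermost layer of sites of $b^+$ is its *rim*, and the rest is its *interior*.

For $j\ge0$, *slab* $j$ is the time interval $(-(j+1)\ell,-j\ell]$. A pair $(b,j)$ is a *cell*, and $(0,0)$ is the *root*. Distances between cells are those of $\mathbb Z^{D+1}$. The number of events in a cell is Poisson with mean $\lambda=R^D\ell^{D+1}$.

Call $(b,j)$ *fast* if some chain in slab $j$, using only events located in $b^+$, leads from the rim of $b^+$ into block $b$.

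If $(b,j)$ is not fast, then every event on every chain of the slab that ends in block $b$ has its neighborhood in the interior of $b^+$. Indeed, the last event violating this would be located in $b^+$, and its neighborhood would contain a site of the rim. Starting the chain at that site would show that the cell is fast.

Call $(b,j)$ *closed* if it is not fast and the state of block $b$ at the end of the slab is the same for all configurations at the start of the slab. Otherwise it is *open*. By the preceding paragraph, this status depends only on the events of slab $j$ in $b^+$. It can be tested by trying all initial configurations on $b^+$. By Lemma 1,
$$P\big((b,j)\text{ is open}\big)\le(R\ell)^D\big[(e/4)^{R\ell/2}+\bar\delta(\ell)\big]. \tag{2}$$

Let $A_0$ consist of the root. Let $A_{i+1}$ consist of $A_i$ and all cells within distance 2 of an open cell of $A_i$. Put $A=\bigcup_iA_i$. A cell is *active* if it is within distance 1 of $A$. Define
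$$W_\ell=(\text{number of active cells})+(\text{number of events in active cells}).$$
This exploration looks only at events in active cells.

Fix a default state for each site. The *truncated process* runs forward in time using only the events in active cells. A block is held at its default state during any slab in which its cell is inactive.

**Lemma 2** *Almost surely on $\{W_\ell<\infty\}$, for every $(b,j)\in A$ the truncated and stationary processes agree on block $b$ at the end of slab $j$. In particular, the truncated process yields $X$.*

**Proof.** Use downward induction on $j$. If $(b,j)$ is closed, the relevant events lie in active cells and act only on active blocks. They produce the same result from every initial configuration, so the claim holds. This covers all cells of $A$ with the largest $j$.

Suppose that $(b,j)$ is open, and consider a chain $w_0,\dots,w_m$ of slab $j$ ending in block $b$. Let $O$ be the set of blocks whose cells in slab $j$ are open members of $A$. We claim that the sites of the chain, and the neighborhoods of its events, lie in blocks within distance 2 of $O$.

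This is clear if every $w_i$ lies in a block of $O$. Otherwise let $w_i$ be the last site that does not, and let $b'$ be its block. Then $b'$ is adjacent to a block of $O$, so $(b',j)$ belongs to $A$ and is closed. Hence the part of the chain up to $w_i$ stays inside $(b')^+$. This proves the claim.

For every block $b''$ within distance 2 of $O$, both $(b'',j)$ and $(b'',j+1)$ belong to $A$. So the events of the chain are present and unaltered in the truncated process, and the initial state of $w_0$ is correct by induction. Deleting events creates no new chains, and the result follows. ■

**Proposition 3** *Assume **A1** and **A2**. There is an $\ell_0$, depending only on $D$ and $\bar\delta$, such that $P(W_{\ell_0}>k)\le Ce^{-ck}$ for all $k$.*

**Proof.** Let $\Delta=5^{D+1}$. Choose $\ell_0$ so that the right side of (2) is at most $(e^2\Delta)^{-3^D}$. Join two cells when their distance is at most 2. This graph has degree less than $\Delta$, so it has at most $(e\Delta)^s$ connected sets of $s$ cells containing the root.

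The open cells of $A$, if there are any, form a connected set containing the root. Among any $s$ cells, at least $s/3^D$ have block indices that are congruent modulo 3. Their statuses depend on disjoint sets of events. Therefore
$$P(A\text{ has at least }s\text{ open cells})\le(e\Delta)^s(e^2\Delta)^{-s}=e^{-s}.$$

If $A$ has fewer than $s$ open cells, then the active set has at most $7^{D+1}s$ cells and is one of at most $(e\Delta)^s$ fixed sets. A Poisson variable with mean $\beta$ exceeds $t$ with probability at most $e^{2\beta-t}$. Hence the probability that any of these sets contains more than $2\cdot7^{D+1}\lambda s+s\log(e^2\Delta)$ events is at most $e^{-s}$. Thus $P(W_{\ell_0}>Cs)\le2e^{-s}$. ■

For $\theta=(\ell,k)$, define
$$m(\theta)=E[X\,I(W_\ell\le k)],\qquad\rho(\theta)=P(W_\ell>k),\qquad Y(\theta)=X\,I(W_\ell\le k)-m(\theta).$$
Then $EY(\theta)=0$. Since $0\le X\le1$,
$$\operatorname{var}(X-Y(\theta))\le\rho(\theta)\qquad\text{and}\qquad m(\theta)\le\mu\le m(\theta)+\rho(\theta). \tag{3}$$

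## 5 Computing the Mean of the Control

We begin with a combinatorial lemma. Let $B\subset\mathbb Z^D$ be finite, and let $\Sigma$ be an alphabet containing a blank symbol. A *history* is a map $z:B\times\{0,\dots,T\}\to\Sigma$ that is blank at time 0. A *change* is a pair $(b,t)$ with $z(b,t)\ne z(b,t-1)$.

The *weight* of a history is $\prod_{b\in B}\prod_{t=1}^T\psi_{b,t}(z)$. Each factor takes values in a commutative ring and depends only on the symbols $z(b',t-1)$ and $z(b',t)$ with $|b'-b|\le2$.

**Lemma 4** *Let $k\ge2$. Suppose that $|B|$, $T$, $|\Sigma|$ and the cost of evaluating a factor are at most $k^a$. Then the total weight of the histories with at most $k$ changes can be computed in $\exp\{Ck^{D/(D+1)}\log k\}$ operations, counting ring operations at unit cost. Here $C$ depends only on $a$ and $D$.*

**Proof.** Let $h=\lceil k^{1/(D+1)}\rceil$. For $0\le i<h$, define the *wall*
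$$G_i=\{b\in B:\lfloor b_r/4\rfloor\equiv i\pmod h\text{ for some coordinate }r\}.$$
Each point lies in at most $D$ walls. The set $B\setminus G_i$ splits into *rooms* of at most $(4h)^D$ points each. Points in different rooms are at distance at least 5, so no factor involves two rooms.

The *profile* of a history is $(s,s_0,\dots,s_{h-1})$, where $s$ is its number of changes and $s_i$ is its number of changes in $G_i$. There are at most $(k+1)^{h+1}$ profiles with $s\le k$. We compute the total weight for each of them separately.

Fix a profile. Since $\sum_is_i\le Dk$, we can choose $i$ with $s_i\le Dk/h$. List all restrictions of a history to $G_i$ that have $s_i$ changes. A restriction is determined by its changes and the new symbols, so there are at most $(|B|T|\Sigma|)^{Dk/h}$ of them.

Fix one restriction. Introduce variables $u,u_0,\dots,u_{h-1}$, and multiply the weight by $u\prod_{i':\,b\in G_{i'}}u_{i'}$ for each change at $b$. Discard powers above $k$. The sum over all completions of the restriction is then the product of a known term for the wall and one polynomial for each room.

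The polynomial of a room is computed by a forward recursion in $t$ whose state is the vector of symbols in that room. There are at most $|\Sigma|^{(4h)^D}$ states. Multiply these polynomials, extract the coefficient of the given profile, and sum over the restrictions.

Every history is counted exactly once, under its own profile. Each polynomial has at most $(k+1)^{h+1}$ coefficients. The total cost is therefore $\exp\{C(h+k/h+h^D)\log k\}$, which is the stated bound. ■

To apply the lemma, we must express the shape of the cluster through local rules. We must also remove the continuous event times without introducing a discretization error.

**Proposition 5** *Assume **A1** and **A2**. For $\theta=(\ell,k)$ with $k\ge2$, the numbers $m(\theta)$ and $\rho(\theta)$ can be computed exactly in $\exp\{C_\ell k^{D/(D+1)}\log k\}$ operations, where $C_\ell$ depends only on $\ell$, $D$ and $q$.*

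**Proof.** It suffices to treat $m(\theta)$, since taking $f\equiv1$ gives $1-\rho(\theta)$. The active set is connected and contains the root. So if $W_\ell\le k$, all active cells have $|b|\le k$ and $j\le k$.

*Local rules.* Let $B=\{b:|b|\le k+2\}$, and run through the slabs $j=k+2,\dots,0$. For an integer $\nu\ge1$, replace each slab by $\nu$ *event ticks*. Put one *boundary tick* before each slab and one after the last.

Give every cell $\kappa$ a *header* $(g,\alpha,o)$, where $g\in\{0,\dots,k,\infty\}$ and $\alpha,o\in\{0,1\}$. These stand for the step at which the cell enters $A$, whether it is active, and whether it is an open member of $A$. The trivial header is $(\infty,0,0)$. Impose the following rules.

(i) The root has $g=0$. Every other cell satisfies
$$g(\kappa)=1+\min\{g(\kappa'):|\kappa'-\kappa|\le2,\ o(\kappa')=1\},$$
where $\min\emptyset=\infty$. A cell has $\alpha=1$ exactly when some cell within distance 1 has finite $g$. If $g=\infty$ then $o=0$. Cells with $|b|>k$ or $j>k$ have trivial headers.

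(ii) At an event tick, a block with $\alpha=1$ may carry one event, given by a site and a mark. No two blocks within distance 2 carry events at the same tick.

(iii) The states of the blocks evolve as in the truncated process.

(iv) During a slab in which its cell has finite $g$, block $b$ keeps a *record*. The record consists of the set of sites of $b^+$ reached so far by chains from the rim using events in $b^+$, and the composition of the maps of the events so far with $N(v)\subseteq b^+$. At the end of the slab the record determines whether the cell is open, and $o$ must agree with this.

The symbol of block $b$ at a tick of slab $j$ contains its current event, state and record, and the headers of the cells $(b,j')$ with $|j'-j|\le2$. The blank symbol has no event, the default state, no record and trivial headers. The number of possible records does not depend on $k$. So the alphabet has size $O(k^5)$, with a constant depending on $\ell$, $D$ and $q$.

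Each rule involves only blocks within distance 2 at two consecutive ticks. The same is true of the requirement that headers stay fixed during a slab and shift by one at a boundary tick. We enforce all of these requirements by factors equal to 0 or 1.

Introduce variables $x$ and $y$. Multiply the weight by $y$ for each active cell, by $x\,p_v(i)$ for each event $(v,i)$, and by the value of $f$ at site 0 at the end of slab 0. Let $F_{a,s}(\nu)$ be the coefficient of $y^ax^s$ in the total weight.

Each event causes at most $3^D+1$ changes, and each active cell causes at most 6 more at boundary ticks. Hence every history contributing to $F_{a,s}(\nu)$ with $a+s\le k$ has at most $(3^D+6)k$ changes. Apply Lemma 4 with this bound, over polynomials in $x$ and $y$ truncated at total degree $k$. It gives all of these coefficients, for $\nu=1,\dots,k+1$, within the stated cost.

*What is being counted.* In a history that obeys the rules, induction on $i$ shows that $\{\kappa:g(\kappa)\le i\}=A_i$, whatever events are placed in the inactive cells. The states and records are then determined by the events. So valid histories correspond one-to-one to pairs consisting of a set $H$ of cells and a placement of events in $H$, obeying (ii), for which the exploration produces the active set $H$.

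*Passing to continuous time.* Fix $a$ and $s$ with $a+s\le k$. Inserting or deleting an event tick at which no block carries an event changes neither validity nor weight. Group histories by the pattern left when all such ticks are deleted. A pattern with $r_j$ remaining event ticks in slab $j$ arises from $\prod_j\binom{\nu}{r_j}$ histories, and $\sum_jr_j\le s$. Therefore $F_{a,s}$ is a polynomial in $\nu$ of degree at most $s$, which we recover by interpolation.

Only patterns with exactly one event per tick contribute to the coefficient of $\nu^s$. By Lemma 2, such a pattern contributes
$$X\prod_j\frac1{r_j!}\prod_{\text{events}}p_v(i),$$
where $X$ denotes the value determined by the pattern. In continuous time, the probability that the events in $H$ are exactly those of the pattern, in the given order, is
$$e^{-\lambda a}\prod_j\frac{\ell^{r_j}}{r_j!}\prod_{\text{events}}p_v(i).$$
Up to a null set, these outcomes partition $\{W_\ell\le k\}$. Consequently
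$$m(\theta)=\sum_{a+s\le k}e^{-\lambda a}\,\ell^s\,[\nu^s]F_{a,s}(\nu),$$
where $[\nu^s]$ extracts the coefficient of $\nu^s$. ■

## 6 The Adaptive Estimator

The value $\ell_0$ in Proposition 3 is not known to the user. We first check that replications can be generated without it.

**Lemma 6** *Assume **A1** and **A2**. The variable $X$ can be generated with expected effort at most $C$, without knowledge of $\bar\delta$.*

**Proof.** Generate events as they are needed. Run the explorations for $\ell=1,2,\dots$ in parallel on the same events, giving exploration $\ell$ a fraction $2^{-\ell}$ of the steps. An exploration that terminates goes on to run its truncated process. By Lemma 2, the first to finish returns $X$. Exploration $\ell_0$ needs a number of steps polynomial in $W_{\ell_0}$, and this has bounded mean by Proposition 3. ■

Proposition 5 makes the variance bound $\rho(\theta)$ computable, so we can minimize it directly.

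**Adaptive Estimation with Budget $n$**

> For each $\theta=(\ell,k)$ with $1\le\ell\le\log\log n$ and $2\le k\le(\log n)^2$, run the algorithm of Proposition 5 for at most $\sqrt n$ operations.
>
> Among the runs that finish, let $\hat\theta$ minimize $\rho(\theta)$. If none finishes, use $\hat\theta=(1,0)$, for which $m=0$ and $\rho=1$.
>
> Let $\mu_n$ be the average of $\lceil\sqrt n\rceil$ independent copies of $X-Y(\hat\theta)$.

**Theorem 7** *Assume **A1** and **A2**. The procedure has expected effort at most $Cn$, and $E\mu_n=\mu$. Moreover,*
$$\operatorname{var}\mu_n\le\rho(\hat\theta)\qquad\text{and}\qquad m(\hat\theta)\le\mu\le m(\hat\theta)+\rho(\hat\theta).$$
*For all $n\ge C$,*
$$\rho(\hat\theta)\le\exp\{-c(\log n/\log\log n)^{1+1/D}\}.$$
*The constants depend only on $D$, $q$ and $\bar\delta$.*

**Proof.** The parameter $\hat\theta$ is deterministic, so unbiasedness and the first two bounds follow from $EY(\hat\theta)=0$ and (3).

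The first stage costs $n^{1/2+o(1)}$. A replication requires $X$, which Lemma 6 provides, and the indicator $I(W_\ell\le k)$ for $(\ell,k)=\hat\theta$. To find the indicator, run exploration $\ell$ on the same events and stop once its size exceeds $k$. This costs $q^{(3R\ell)^D}$ times a polynomial in $k$ and $\ell$, which is $n^{o(1)}$. The bound on the effort follows.

Finally, let $k_n=\lfloor c_1(\log n/\log\log n)^{1+1/D}\rfloor$. For large $n$, the pair $(\ell_0,k_n)$ is among those tried, and $\log k_n\le2\log\log n$. If $c_1$ is small enough, Proposition 5 shows that its run finishes within $\sqrt n$ operations. Hence $\rho(\hat\theta)\le\rho(\ell_0,k_n)\le Ce^{-ck_n}$ by Proposition 3. ■

Doubling $n$ until $\rho(\hat\theta)\le\epsilon$, and omitting the replications, gives the following.

**Corollary 8** *Assume **A1** and **A2**. For $\epsilon\le1/10$, an interval of length at most $\epsilon$ that contains $\mu$ can be computed deterministically in*
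$$\exp\{C(\log(1/\epsilon))^{D/(D+1)}\log\log(1/\epsilon)\}=\epsilon^{-o(1)}$$
*operations.*

**Remark 2** Suppose that the $p_v(i)$ and the values of $f$ are rationals of bounded length. Then the coefficients in Proposition 5 have length polynomial in $k$, and $e^{-\lambda}$ is needed to only polynomially many digits. So Corollary 8 also holds for bit operations.

## 7 A Lower Bound

We use the *randomized exponential time hypothesis* in the following form: no randomized algorithm with error probability at most $1/3$ decides, in time $2^{o(s)}$, the satisfiability of 3-CNF formulas with at most $s$ variables and at most $s$ clauses. This is equivalent to the usual form by the sparsification lemma of Impagliazzo et al. [2001]. In this section effort means bit operations.

**Theorem 9** *Fix $D\ge1$ and assume the randomized exponential time hypothesis. There are an integer $q$ and a finite set $Q$ of rationals with the following property. Consider the networks that satisfy **A1**, have all $p_v(i)\in Q$ and $f\in\{0,1\}$, and satisfy $\delta(t)\le e^{-t}$. For no $\gamma>0$ is there a randomized algorithm that, for all large $n$ and all of these networks, estimates $\mu$ with expected effort $O(n)$ and mean squared error at most*
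$$\exp\{-(\log n)^{1+1/D+\gamma}\}.$$

**Proof.** We build a network whose generator acts on product functions in the way that a Turing machine acts on its tape.

*The machine.* Consider a nondeterministic machine with one head on a $D$-dimensional tape. The tape has a read-only input track and a work track that is initially blank. The head starts at the origin and moves to a nearest neighbor at every step. There is a fixed machine of this kind that decides satisfiability, and halts on every branch, within
$$K=s^{1+1/D}(\log s)^{O(1)}$$
steps.

To see this, write the clauses along a path that winds through a cube of side $O((s\log s)^{1/D})$. Assign each variable a cell of the cube, and write each literal as a sign and the displacement to that cell. The machine guesses a bit in every cell of the cube. For each literal it visits the indicated cell and returns, carrying counters of $O(\log s)$ bits. Each unit of distance costs $(\log s)^{O(1)}$ steps, which gives the bound. If all clauses are satisfied, the machine erases its work track, and as a last step the head disappears.

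*The network.* Let $S=\{-1,1\}^a$. For $\alpha\subseteq\{1,\dots,a\}$, let $\chi_\alpha(x)=\prod_{i\in\alpha}x_i$. Choose the constant $a$ so that the sets $\alpha$ can encode a work symbol together with the state of the head, if the head is present. Let $\emptyset$ encode a blank cell without the head. A machine configuration $\tau$ then defines the function
$$\chi_\tau(z)=\prod_v\chi_{\tau(v)}(z(v)).$$
The accepting configuration gives the constant 1.

For an ordered pair $(v,w)$ of nearest neighbors, let $\mathcal R_{vw}$ be the set of rewritings $(\alpha,\beta)\to(\alpha',\beta')$ of these two cells in which a head at $v$ moves to $w$ or disappears. This set depends on the input symbol at $v$. Always $\alpha\ne\emptyset$. With $\eta=|S|^{-4}$, define a matrix on $S^2$ by
$$M_{vw}(x,y)=|S|^{-2}\Big[1+\eta\sum_{\mathcal R_{vw}}\chi_{\alpha'}(x_1)\chi_{\beta'}(x_2)\chi_\alpha(y_1)\chi_\beta(y_2)\Big].$$
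Its entries are nonnegative because $|\mathcal R_{vw}|\le|S|^4$. Its rows sum to 1 because $\alpha\ne\emptyset$.

When the clock at $v$ rings, choose a nearest neighbor $w$ uniformly. With probability $3/4$, replace the states of $v$ and $w$ by independent uniform states. Otherwise update them according to $M_{vw}$, written as a rational mixture of maps. Only finitely many matrices occur, so $q$ and $Q$ do not depend on the formula.

*The coupling rate.* Going backward in time, follow a set $J$ of sites whose states suffice to determine the final state of a given site. Initially $|J|=1$. Each site is involved in events at rate 2. An event whose pair meets $J$ removes that pair from $J$ with probability $3/4$, and otherwise adds the pair to $J$.

Suppose that pairs meeting $J$ in one site and in two sites have total rates $r_1$ and $r_2$. Then $r_1+2r_2=2|J|$, and the drift of $|J|$ is $-r_1/2-3r_2/2\le-|J|$. Hence $\delta(t)\le e^{-t}$.

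*The stationary mean.* Let $\tau$ be a configuration other than the accepting one. Let $d(\tau)$ be the number of ordered neighboring pairs that meet its nonblank cells. Updates of all other pairs leave $\chi_\tau$ unchanged. For each of these $d(\tau)$ pairs, orthogonality of the characters shows that the uniform update sends $\chi_\tau$ to 0. Likewise, $M_{vw}$ sends it to $\eta\sum\chi_{\tau'}$, where the sum is over the applicable rewritings in $\mathcal R_{vw}$.

The generator applied to $\chi_\tau$ has mean zero under $\pi$. Thus
$$d(\tau)\,\pi(\chi_\tau)=\frac\eta4\sum_{\tau\to\tau'}\pi(\chi_{\tau'}), \tag{4}$$
where steps of the machine are counted with multiplicity.

Let $\tau_0$ be the initial configuration. The function $f=(1+\chi_{\tau_0})/2$ depends only on site 0. Every configuration reachable from $\tau_0$ has $d(\tau)\le4D(K+1)$. Iterating (4), we find that $\mu=1/2$ if the formula is unsatisfiable. If it is satisfiable, one accepting branch gives
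$$\mu-\frac12\ge\frac12\Big(\frac{\eta}{16D(K+1)}\Big)^{K}\ge\exp\{-s^{1+1/D}(\log s)^{O(1)}\}.$$

Suppose that the algorithm in the statement exists. Choose $\zeta<1$ with $\zeta(1+1/D+\gamma)>1+1/D$, and run it with $n=\lceil\exp(s^\zeta)\rceil$. By Chebyshev's inequality, it separates the two cases with probability tending to 1. Stopping it after a large constant multiple of its expected effort decides satisfiability in time $2^{o(s)}$. This is a contradiction. ■

**Remark 3** Some restriction on the geometry is needed in Theorem 7, regardless of any complexity hypothesis. On the binary tree, let each site copy the state of a random child at rate $1/2$, and take a fixed value $c_v\in\{0,1\}$ at rate $1/2$. Then $\delta(t)=e^{-t/2}$, and the stationary mean at the root is $\frac12\sum_v4^{-\operatorname{depth}(v)}c_v$. Choose $d$ with $2n\le2^d<4n$, and let the $c_v$ at depth $d$ be independent fair bits. A procedure that looks up at most $n$ sites misses at least $n$ of these bits. Its mean squared error is then at least a constant multiple of $n^{-3}$ for some choice of the $c_v$.

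## 8 Applications

We first return to the network of Section 2. After uniformization, the marks at a station are an arrival, a departure, transfers to neighboring stations, and a mark that does nothing. The proofs of the two propositions in this section are in the appendix.

**Proposition 10** *Suppose that every buffer holds fewer than $q$ customers, and that the arrival mark has probability at least $p_0>0$ at every station. Then $\delta(t)\le Ce^{-ct}$, with constants depending only on $D$, $q$ and $p_0$.*

So Theorem 7 applies to blocking probabilities and, after scaling, to mean queue lengths, whatever the load and the number of stations.

Our second application is to Markov random fields. Let $V\subset\mathbb Z^D$ be finite. Give $\sigma\in\{1,\dots,q\}^V$ the weight
$$w(\sigma)=\prod_va_v(\sigma_v)\prod_{\{v,v'\}}a_{vv'}(\sigma_v,\sigma_{v'}),$$
where the factors are nonnegative and the second product is over nearest neighbors. The partition function is $\mathcal Z=\sum_\sigma w(\sigma)$.

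The system is *permissive* if, for every site and every choice of neighboring spins, some spin makes all factors involving that site positive. For an assignment $\tau$ of spins to a subset of $V$, let $\pi^\tau$ be the distribution of the remaining spins defined by the factors that involve them. The system has *strong spatial mixing* if there are $C_0,c_0>0$ such that
$$|\pi^\tau(\sigma_v=i)-\pi^{\tau'}(\sigma_v=i)|\le C_0e^{-c_0r}$$
whenever $\tau$ and $\tau'$ are assignments to the same set, not containing $v$, that agree at all sites at distance less than $r$ from $v$.

**Proposition 11** *For a permissive system with strong spatial mixing, each $\pi^\tau$ is, after grouping sites, the stationary distribution of a network that satisfies **A1** and has $\delta(t)\le Ce^{-ct}$. All constants depend only on $D$, $q$, $C_0$ and $c_0$.*

**Corollary 12** *Fix $D$, $q$, $C_0$ and $c_0$. For a permissive system with strong spatial mixing and $\epsilon\le1/10$, the partition function can be computed deterministically to within relative error $\epsilon$ in $|V|\,(|V|/\epsilon)^{o(1)}$ operations.*

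**Proof.** Fix the spins one at a time. At each site, use Proposition 11 and Corollary 8 to compute the conditional probabilities of its spins to within $\epsilon/(8q|V|)$. Select the spin with the largest estimate. Its true conditional probability is at least $1/(2q)$, so the estimate has relative error at most $\epsilon/(4|V|)$. If $\sigma$ is the resulting configuration, then $\mathcal Z$ equals $w(\sigma)$ divided by the product of these $|V|$ conditional probabilities. ■

For comparison, simulated annealing takes roughly $|V|^2\epsilon^{-2}$ operations [Štefankovič et al., 2009]. Anand et al. [2024] reduce this to roughly $|V|^{2-c}\epsilon^{-2}$ on $\mathbb Z^2$. Both methods are randomized.

## 9 Final Remarks

For lattice networks satisfying **A1** and **A2**, the absence of a perfect control does not confine adaptive estimation to the canonical rate, or to any polynomial rate. Under the randomized exponential time hypothesis, the best mean squared error over the class is $\exp\{-(\log n)^{1+1/D+o(1)}\}$.

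These statements are asymptotic. The constant $C_\ell$ in Proposition 5 grows exponentially with the volume of a block, and we do not suggest that the procedure is competitive at ordinary runlengths. The results also do not cover infinite buffers. It remains open whether, for networks that are not monotone, **A2** can be replaced by exponential convergence of local distributions.

## Appendix: Additional Proofs

### Proof of Proposition 10

Consider two configurations that differ by one extra customer. After an arrival, a departure or a transfer, they either coincide or still differ by one extra customer in the same configuration. For example, if a transfer is blocked only in the larger configuration, the extra customer is afterwards at the origin of the transfer. In particular, the maps preserve the coordinatewise order.

Suppose that the extra customer is at $w$ at the start of a unit time interval. With probability at least $e^{-3^D}p_0^q/q!$, the clocks in $N(w)$ produce exactly $q$ events in the interval, all of them arrivals at $w$. Both buffers at $w$ are then full, and the configurations coincide. So they still differ at time $t$ with probability at most $Ce^{-ct}$.

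By monotonicity, it is enough to compare $Z_t(v)$ from the empty and the full configurations. Consider the configuration that is full within distance $Rt$ of $v$ and empty elsewhere. It is reached from the empty configuration by at most $q(2Rt+1)^D$ single additions. By Lemma 1, it gives the same $Z_t(v)$ as the full configuration except with probability at most $(e/4)^{Rt/2}$. A union bound completes the proof. ■

### Proof of Proposition 11

Block dynamics under strong spatial mixing are studied by Dyer et al. [2004], and simultaneous couplings of all boundary conditions by Spinka [2020]. We give a direct proof of the form that we need. Sites fixed by $\tau$ are never updated.

Let $L$ be a large integer and let $r=\lceil(2D/c_0)\log L\rceil$. Every cube $\Lambda$ of side $L$ is updated at rate $L^{-D}$. An update resamples the free spins in $\Lambda$ one at a time, ordered by their residue classes modulo $r$. Each spin is drawn by inversion, using a fresh uniform variable, from its conditional distribution given the spins outside $\Lambda$ and those already resampled.

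This preserves $\pi^\tau$. The update depends only on the spins adjacent to $\Lambda$, and it is a mixture of a bounded number of maps whose probabilities can be computed from the nearby factors. Grouping sites into cubes of side $L$ gives a network that satisfies **A1**.

Call a spin *uncertain* if its current value depends on the initial configuration. Consider an update of $\Lambda$, conditional on the past, with $u$ uncertain spins adjacent to $\Lambda$. If $u=0$, all new spins are certain.

Suppose that $u\ge1$. Say that an *accident* occurs at $v$ if its new spin is uncertain, although all spins at distance less than $r$ that are adjacent to $\Lambda$ or already resampled are certain. When those spins are certain, strong spatial mixing shows that the distribution function used at $v$ varies by at most $Ce^{-c_0r}$ over all initial configurations. So the probability of any accident in $\Lambda$ is at most $CL^De^{-c_0r}\le CL^{-D}$.

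If there is no accident, each uncertain new spin is at distance less than $r$ from an uncertain spin that is adjacent to $\Lambda$ or was resampled in an earlier residue class. There are $r^D$ classes, so it is within distance $r^{D+1}$ of an uncertain spin adjacent to $\Lambda$. The expected number of uncertain new spins is therefore at most
$$u(2r^{D+1}+1)^D+C\le Cu(\log L)^{D(D+1)},$$
where $C$ does not depend on $L$.

Fix a site $v$, and let $\Phi_t$ be the sum of $e^{-|w-v|/L}$ over the uncertain sites $w$. Each site is resampled at rate 1, and is adjacent to an updated cube at rate $2D/L$. The weight of a site of $\Lambda$ is at most $e$ times that of any site adjacent to $\Lambda$. Hence
$$\frac{d}{dt}E\Phi_t\le\Big(-1+\frac{C(\log L)^{D(D+1)}}{L}\Big)E\Phi_t\le-\frac12E\Phi_t$$
for a sufficiently large constant $L$. Since $\Phi_0\le CL^D$, the spin at $v$ is uncertain at time $t$ with probability at most $CL^De^{-t/2}$. Summing over the sites of a group gives the result. ■
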